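# A Square-Root Law for PAC Verification of Noisy SGD and Other Private Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutreja and Shafer (2023) defined PAC verification of an algorithm, and asked for protocols for procedures with no provable guarantee, such as SGD on a neural network. We answer this question for noisy gradient methods. First, $T$ steps of noisy SGD, each on a fresh batch, can be PAC verified to accuracy $\varepsilon$ with about $\sqrt T/\varepsilon$ batches. Nothing is assumed about the architecture, the dimension, convexity or the distribution. The result holds for every algorithm that sees each batch through a differentially private mechanism. Second, although this protocol never consults the prover, no prover can improve its leading term by more than the square root of a logarithm. Third, a prover does help when adaptivity is limited. Locally private algorithms with $n$ samples and $R$ rounds have worst-case verification complexity $\tilde\Theta\big(n^{(3^R-1)/(2\cdot 3^R-1)}\big)$, against $\tilde\Theta(\sqrt n)$ without a prover. Our protocols take exponential time, and we show that super-polynomial time is necessary if one-way functions exist.

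## 1 Introduction

Checking a result is often cheaper than producing it. When the result is a trained model, the main cost may be the amount of trustworthy data required. Goldwasser et al. (2021) formalized this as *PAC verification*. A verifier with a small sample consults an untrusted prover, and must either reject or output a hypothesis that is nearly the best in a given class.

Mutreja and Shafer (2023) pointed out that the procedures one would like to delegate are rarely known to find the best hypothesis in any class. They made the procedure itself the benchmark. To verify an algorithm $A$ with output $h_A$ is to obtain $h$ such that
$$L_{\mathcal D}(h)\le \mathbb E[L_{\mathcal D}(h_A)]+\varepsilon. \tag{1}$$
They listed neural networks trained by SGD among the targets for future protocols.

The general protocols known in this setting concern statistical query (SQ) algorithms. They compete with the algorithm when it is run against a worst-case oracle of tolerance $\tau$, and they use at least $1/\tau^2$ samples. A stochastic algorithm need not tolerate such errors. Over $n$ steps it can accumulate a bias of $n^{-1/2}$ per step, and detecting that bias takes $n$ samples, as many as running the algorithm.

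One might therefore expect that verifying an algorithm as it is actually run saves nothing. For arbitrary algorithms this is true. Gaussian elimination learns a parity on $n$ bits from $n+O(1)$ uniform examples, while $n-O(1)$ examples of a random parity look like random labels. We show that a constant amount of noise in each step changes the answer from $n$ to $\sqrt n$.

### 1.1 Our Contributions

We study algorithms that take $T$ adaptive steps, and in each step see a fresh batch of $B$ samples through a private mechanism. The main example is one-pass SGD with clipped gradients and Gaussian noise (Abadi et al., 2016).

Our first result is that every such algorithm can be verified with roughly $B\sqrt T/\varepsilon$ samples, whereas running it takes $BT$. The verifier treats the algorithm as a black box and needs no help from the prover. The result is therefore also a statement about learning. For instance, it implies that local privacy has a quadratic cost in sample complexity for every sufficiently hard learning problem.

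Second, we prove a nearly matching lower bound that holds for every proof system. The hard algorithm is noisy SGD that trains one layer at a time.

Third, we determine the value of a prover as a function of adaptivity. For locally private algorithms with $1,2,3,\dots$ rounds, the optimal exponents of $n$ are $2/5,\ 8/17,\ 26/53,\dots$. Without a prover the exponent is $1/2$ for every number of rounds.

Lastly, we show that these savings are inherently information-theoretic. If one-way functions exist, then a polynomial-time verifier with a polynomial-time honest prover cannot in general save a polynomial factor.

### 1.2 Related Works

The closest works are the SQ protocol of Mutreja and Shafer (2023) and the certificates of Ngo and Kim (2026), whose sample complexity is logarithmic in the number of queries. The standard SQ simulation of an $n$-sample locally private algorithm uses tolerance about $1/n$ (Kasiviswanathan et al., 2011), so combining it with these protocols gives no saving. Gur et al. (2024) and Bun, Desai and Ferreira Pinto Jr. (2026) study verification of hypothesis classes.

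A factor of $\sqrt T$ also appears in adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016; Blanc, 2023). Those results show that an algorithm which reuses a small sample does not overfit it. They do not compare its output with the output of a run on fresh data, which is what (1) requires. Nakkiran et al. (2021) study that comparison empirically. The quantity we bound is a pointwise form of the lautum information of Palomar and Verdú (2008), which is mutual information with the arguments of the divergence reversed.

Several ingredients are borrowed.

- Rerunning a private learner on the wrong data to obtain a list of candidates is due to Beimel et al. (2013). Repeating and validating to compete with an expected loss is as in Mutreja and Shafer (2023).
- The selection process in Lemma 1 is a bias-corrected relative of importance resampling (Rubin, 1988).
- Our lower bounds use the reduction of Mutreja and Shafer, in which a cheating prover imitates the honest prover on a null distribution. The hard instances combine the perturbations of Paninski (2008) with a planted path in a tree, as in Arias-Castro et al. (2008).
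- Cryptographic trade-offs between time and samples go back to Decatur et al. (1999).

### 1.3 Preliminaries

**Notation.** Logarithms are natural. All spaces are standard Borel and all maps are measurable. We write $\|X\|_p$ for the $L_p$ norm of a random variable, $\|x\|$ for the Euclidean or operator norm, and $\mathcal D(g)$ for $\mathbb E_{z\sim\mathcal D}\,g(z)$. The symbols $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hide powers of $\log n$.

A *loss* is a function $L:\Omega\times\mathcal H\to[0,1]$, and $L_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}L(z,h)$. For an algorithm $A$ run on i.i.d. samples from $\mathcal D$, let $L_{\mathcal D}(A)=\mathbb E[L_{\mathcal D}(h_A)]$.

**Definition 1** (Mutreja and Shafer, 2023). A verifier with $m_V$ samples and an honest prover with $m_P$ samples *PAC verify* $A$ with parameters $(\varepsilon,\delta)$ if the following hold for every $\mathcal D$.

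- **Completeness.** With the honest prover, with probability at least $1-\delta$ the verifier outputs $h\in\mathcal H$ satisfying (1).
- **Soundness.** With any prover, which may be unbounded and may know $\mathcal D$, with probability at least $1-\delta$ the verifier rejects or outputs $h\in\mathcal H$ satisfying (1).

**Definition 2** (Bun and Steinke, 2016). A randomized mechanism $M$ on $\Omega^B$ is *$\rho$-zCDP* if, for all inputs that differ in one coordinate, the output densities $P,Q$ satisfy
$$\int P^\lambda Q^{1-\lambda}\le e^{\rho\lambda(\lambda-1)}\qquad\text{for all }\lambda\ge1 .$$

We use three facts from that paper. An $\alpha$-differentially private mechanism is $\alpha^2/2$-zCDP. Adding $N(0,\sigma^2I)$ to a function of Euclidean sensitivity $2$ is $2/\sigma^2$-zCDP. For an arbitrary pair of inputs, the inequality above holds with $\rho B^2$ in place of $\rho$ (group privacy). We also use that its left side is jointly convex in $(P,Q)$.

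**Definition 3.** An algorithm is *$(T,B,\rho)$-private* if it accesses data only as follows. At each step $t\le T$ it chooses a $\rho$-zCDP mechanism $M_t$, depending on its coins and on $y_1,\dots,y_{t-1}$. It then receives the output $y_t$ of $M_t$ on a fresh batch drawn from $\mathcal D^B$.

**Definition 4.** A *randomizer* is a channel $Q$ from $\Omega$ to a finite set such that $Q(y\mid z)\le e\cdot Q(y\mid z')$ for all $y,z,z'$. An *$R$-round local algorithm* chooses, in each of $R$ rounds, a list of randomizers depending on its coins and on earlier rounds. It receives the output of each randomizer on a fresh sample.

## 2 Technical Overview

### 2.1 The Square-Root Law

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2)$, and let $A$ be a $(T,B,\rho)$-private algorithm with $0<\rho\le2$ and $T\ge1/\varepsilon$. For every loss, $A$ is PAC verifiable with $m_P=0$ and*
$$m_V=O\!\left(\frac{B\sqrt{\rho T\log(1/\delta)}}{\varepsilon}+B^{1+o(1)}\log\frac1\delta+\frac{\log(1/\varepsilon\delta)}{\varepsilon^2}\right).$$
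*Here $B^{o(1)}$ stands for $\exp(C_0\sqrt{\log 2B})$, with $C_0$ a universal constant.*

*Proof Idea.* The verifier draws $k$ batches and runs $A$ on data resampled from them. One such run need not resemble a true run. However, each step loses only $O(\rho B/k)$ in log-likelihood, so a resampled run is good with probability about $\exp(-O(\rho BT/k))$. The verifier makes enough runs to hit this event, and selects among them with $O(\rho BT/(k\varepsilon^2))$ further samples. Balancing this against $kB$ gives the bound. The main work is the one-step estimate, since the true and resampled distributions of a single step can be nearly singular when $B\gg k$. ∎

A *noisy gradient method* with parameters $(T,B,\sigma)$ chooses at each step a map $g_t$ from $\Omega$ to a Euclidean unit ball, and receives
$$\sum_{j=1}^B g_t(z_j)+N(0,\sigma^2I)$$
for a fresh batch $z_1,\dots,z_B$. Such a method is $(T,B,2/\sigma^2)$-private. For $\sigma\ge1$ and constant $\delta$, the leading term of Theorem 1 is thus $B\sqrt T/(\sigma\varepsilon)$.

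**Theorem 2.** *There are constants $c,C>0$ as follows. Let $\sigma\ge1$, $0<\varepsilon\le1/8$, $n=BT$ and $T\ge C\sigma^2\varepsilon^{-2}\log^3(2n)$. There are a loss and a noisy gradient method with parameters $(T,B,\sigma)$ for which every PAC verifier with $\delta=1/3$ has*
$$m_V\ge \frac{c\,B\sqrt T}{\sigma\varepsilon\sqrt{\log 2n}}.$$

*Proof Idea.* The only good hypothesis is a secret key. Each block of the key is encoded in a faint bias, at a location specified by the earlier blocks. The algorithm follows this trail. A verifier with fewer samples cannot tell that a trail exists, so it cannot refute a prover who denies it. ∎

### 2.2 Adaptivity and the Value of a Prover

**Theorem 3.** *Fix $R\ge1$, $\varepsilon\in(0,1/8]$ and $\delta=1/3$, and let $\beta_R=(3^R-1)/(2\cdot3^R-1)$.*

1. *Every $R$-round local algorithm with $n$ samples is PAC verifiable with $m_V=\tilde O(n^{\beta_R})$ and $m_P=O(n^{3/2})$.*
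2. *Some such algorithm requires $m_V=\tilde\Omega(n^{\beta_R})$, whatever the value of $m_P$.*
3. *Some one-round local algorithm requires $m_V=\tilde\Omega(\sqrt n)$ if there is no prover.*

*Proof Idea.* A verifier with $m$ samples maintains a list of partial transcripts. Suppose the list has size $e^I$. The next round of each transcript is governed by a mean vector. The prover can certify all these means, outside $O(k)$ directions each, to squared error about $\sqrt{I/k}/m$. The verifier enumerates the remaining directions. The logarithm of the list size becomes about $k+(n/m)\sqrt{I/k}$, whose minimum is of order $(n/m)^{2/3}I^{1/3}$. The trail from Theorem 2 realizes the same recursion. ∎

**Theorem 4.** *Assume there are one-way functions secure against polynomial-size circuits. For every $\eta\in(0,1)$ there are a polynomial-time computable loss and a polynomial-time one-round local algorithm with $n$ samples that have the following property. Every PAC verification protocol with $(\varepsilon,\delta)=(1/8,1/3)$ whose verifier and honest prover run in time $\mathrm{poly}(n)$ has $m_V\ge n^{1-\eta}$ for all large $n$.*

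### 2.3 Examples

**Example 1** (Training a neural network). Let $g_t(z)$ be the clipped gradient of any training objective at the current weights, and let $\sigma=1$. The update rule may use momentum or adaptive step sizes. The verified loss may be the $0$-$1$ loss, even if training uses a surrogate. At constant accuracy and confidence, $T$ steps are verified with $O(\sqrt T)+B^{o(1)}$ batches, regardless of the number of weights.

**Example 2** (The price of local privacy). Consider any learning problem that needs $m$ samples to reach excess loss $2\varepsilon$ with probability $2/3$, where $m\ge C\varepsilon^{-2}\log(1/\varepsilon)$ for a large constant $C$. Suppose a sequentially interactive $\alpha$-locally private learner, with $\alpha\le2$, reaches expected excess loss $\varepsilon$ from $n$ samples. The verifier of Theorem 1 with $B=1$ is itself a learner, so
$$n=\Omega(\varepsilon^2m^2/\alpha^2).$$
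For $m=d/\varepsilon^2$ this is $\Omega(d^2/(\alpha^2\varepsilon^2))$, the rate familiar from locally private distribution estimation (Duchi et al., 2018). The argument uses no structure of the problem.

## 3 Verification of Private Algorithms

### 3.1 Resampling a Single Step

Let $S=(S_{j,i})_{j\le B,\,i\le k}$ be an array of i.i.d. samples from $\mathcal D$. A *resampled batch* takes one uniformly random entry from each row, independently.

Let $M$ be $\rho$-zCDP. Its output distributions are mutually absolutely continuous, so they have positive densities $M(y\mid z)$ with respect to a common measure. Let $M_{\mathcal D}$ and $M_S$ be the output densities on a fresh batch and on a resampled batch. Define
$$\psi(y)=\mathbb E_S\log\frac{M_{\mathcal D}(y)}{M_S(y)}.$$
Since $\mathbb E_SM_S=M_{\mathcal D}$, Jensen's inequality gives $\psi\ge0$.

**Lemma 1.** *There are universal constants $C_0,C_1$ as follows. If $0<\rho\le2$, $k\ge\max\{2,\ \rho e^{C_0\sqrt{\log 2B}}\}$ and $Y\sim M_{\mathcal D}$, then $\|\psi(Y)\|_2\le C_1\rho B/k$.*

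*Proof.* In Steps 1 and 2, $y$ is fixed. Let $M(y\mid z_{\le j})$ be the density obtained by averaging the remaining coordinates over $\mathcal D$. Given a prefix $z_{<j}$, put
$$\phi_j(z)=\frac{M(y\mid z_{<j},z)}{M(y\mid z_{<j})},$$
so that $\mathcal D(\phi_j)=1$. The posterior $\pi_y$ of a fresh batch given the output $y$ has density $w(z)=\prod_j\phi_j(z_j)$ with respect to $\mathcal D^B$. Moreover,
$$W:=\frac{M_S(y)}{M_{\mathcal D}(y)}=k^{-B}\sum_{i_1,\dots,i_B}w(S_{1,i_1},\dots,S_{B,i_B}).$$

**Step 1: selecting a posterior sample from the array.** The following process, which may abort, is used only in the analysis. Suppose it has selected $z_{<j}$ from the first $j-1$ rows. For $i\le k$ let
$$r_i=\phi_j(S_{j,i}),\qquad \xi_i=1-\frac1{k-1}\sum_{l\ne i}r_l,\qquad u_i=r_i+\xi_i.$$
Then $\sum_iu_i=k$. Given the prefix, $\xi_i$ has mean zero and is independent of $S_{j,i}$. Hence $\mathbb E[u_i\mid S_{j,i}=z]=\phi_j(z)$.

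Let $G_j$ be the event that $|\xi_i|\le r_i/2$ for all $i$. If $G_j$ fails, abort. Otherwise choose index $i$ with probability $u_i/k$, and set $z_j=S_{j,i}$. By symmetry, $z_j$ has sub-probability density
$$\phi_j^*(z)=\mathbb E[u_1\mathbf 1_{G_j}\mid S_{j,1}=z]$$
with respect to $\mathcal D$. Keep $z_j$ with probability $\min\{1,\phi_j(z_j)/\phi_j^*(z_j)\}$, and otherwise abort.

The kept element has density $\min\{\phi_j,\phi_j^*\}\le\phi_j$. By induction, the law of $z_{<j}$ on the event of reaching stage $j$ is dominated by the corresponding marginal of $\pi_y$. Write $\mathbb E^*$ for expectation when $z_{<j}$ is drawn from that marginal and row $j$ is independent of it. Set
$$v_j(y)=\mathbb E^*[\xi_1^2/r_1],\qquad e_j(y)=\mathbb E^*\big[(r_1+|\xi_1|)\mathbf 1_{G_j^c}\big].$$
Given the prefix, stage $j$ aborts with probability $\mathcal D((\phi_j-\phi_j^*)_+)\le\mathbb E[|u_1|\mathbf 1_{G_j^c}]$. So the total probability $\eta=\eta(y)$ of aborting satisfies
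$$\eta\le\sum_je_j. \tag{2}$$

**Step 2: a pointwise bound.** Let $c_j=\log(u_i/r_i)$ if index $i$ is chosen at stage $j$, and let $c_j=0$ if no index is chosen. Then $|c_j|\le1$. Given a prefix that reaches stage $j$, the mean of $c_j$ is
$$\mathbb E\Big[\mathbf 1_{G_j}u_1\log\frac{u_1}{r_1}\Big]\le\mathbb E\Big[\mathbf 1_{G_j}\Big(\xi_1+\frac{\xi_1^2}{r_1}\Big)\Big]\le\mathbb E\big[|\xi_1|\mathbf 1_{G_j^c}\big]+\mathbb E\frac{\xi_1^2}{r_1}.$$
Here we used $\log t\le t-1$ and $\mathbb E\xi_1=0$. By domination, $\mathbb Ec_j\le v_j+e_j$.

Let $\mathcal E$ be the event of never aborting. Given $S$, the process completes with a specified sequence of indices with probability at most the product of the corresponding values $u_i/k$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{-\sum_jc_j}\mid S\big]\le W.$$
Divide by $W$, take expectations, and apply $\log t\le t-1$ on $\mathcal E$. This gives
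$$\mathbb E\Big[\mathbf 1_{\mathcal E}\log\frac1W\Big]\le\eta+\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_jc_j\Big]\le(B+1)\eta+\sum_j(v_j+e_j).$$
For the complement, put $b(y)=\log\mathbb E_S[1/W]\ge0$. Jensen's inequality gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E^c}\log\frac1W\Big]\le\eta\log\frac{e^{b}}{\eta}\le\eta b+\sqrt\eta.$$
Adding the two bounds,
$$\psi(y)\le\sum_j(v_j+e_j)+(B+2+b)\sqrt\eta. \tag{3}$$

**Step 3: moments.** Now draw $Y\sim M_{\mathcal D}$, and then draw $z_{<j}$ and row $j$ as in $\mathbb E^*$. Given $z_{<j}$ and $S_{j,1}$, the output $Y$ has density $Q=M(\cdot\mid z_{<j})$. Also $r_1=P(Y)/Q(Y)$, where $P=M(\cdot\mid z_{<j},S_{j,1})$.

The pair $(P,Q)$ is a mixture of pairs of output densities on inputs that differ only in coordinate $j$. Joint convexity and privacy, applied in both orders, give
$$\mathbb E\,r_1^\lambda\le e^{2\rho\lambda^2}\qquad\text{for all }|\lambda|\ge1.$$
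Let $a=\sqrt{\rho/2}\le1$. By convexity, $|r_1-1|\le e^{|\log r_1|}-1\le a\,e^{|\log r_1|/a}$. Hence for $p\ge2$,
$$\|r_1-1\|_p\le2\sqrt\rho\,e^{4p},\qquad\|1/r_1\|_p\le e^{4p}.$$
Put $x=\rho/k$. Given $(Y,z_{<j})$, the variables $r_l-1$ are i.i.d. and centered. Fact A.1 and Hölder's inequality therefore give a universal constant $C'$ such that
$$\|\xi_1\|_p\le\sqrt x\,e^{C'p},\qquad\|\xi_1/r_1\|_p\le\sqrt x\,e^{C'p}.$$
In particular, $\|v_j\|_2\le\|\xi_1\|_8^2\,\|1/r_1\|_4=O(x)$.

Let $\theta=\max_j\Pr[G_j^c]$ in this experiment. Markov's inequality and a union bound give $\theta\le k(2\sqrt x\,e^{C'p})^p$. By assumption, $\log(1/x)\ge C_0\sqrt{\log2B}$. For large $C_0$ we may take $p=\log(1/x)/(8C')\ge2$, and since $k\le2/x$ we obtain
$$\theta\le\frac2x\exp\Big(-\frac{\log^2(1/x)}{32C'}\Big)\le\Big(\frac{x}{B^2}\Big)^8.$$
By Hölder's inequality, $\|e_j\|_2=O(\theta^{1/4})$. By (2),
$$\|\sqrt\eta\|_4=\|\eta\|_2^{1/2}=O(\sqrt B\,\theta^{1/8}).$$
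Finally, group privacy and joint convexity give
$$\mathbb Ee^{b(Y)}=\mathbb E_S\int M_{\mathcal D}^2/M_S\le e^{2\rho B^2},$$
so $\|b\|_4=O(B^2)$. Taking $L_2$ norms in (3),
$$\|\psi\|_2=O\big(Bx+B\theta^{1/4}+B^{5/2}\theta^{1/8}\big)=O(Bx).\qquad∎$$

### 3.2 The Protocol

> **Protocol 1.** Let $q=\lceil\log_2(4/\delta)\rceil$,
> $$k=\Big\lceil\max\big\{2,\ \rho e^{C_0\sqrt{\log2B}},\ \varepsilon^{-1}\sqrt{\rho T/q}\big\}\Big\rceil,$$
> $K=4C_1\rho BT/k+\log(6/\varepsilon)$, and $N=\lceil e^{2K}\log(4/\delta)\rceil$.
>
> 1. Draw $q$ independent $B\times k$ arrays of samples.
> 2. For each array, run $A$ independently $N$ times, giving it a newly resampled batch at every step.
> 3. Draw $O(\log(qN/\delta)/\varepsilon^2)$ further samples. Among the $qN$ outputs, return one with the least empirical loss on them.

*Proof of Theorem 1.* A transcript $\omega$ consists of the coins of $A$ and $y_1,\dots,y_T$. Let $\mu$ be its law on fresh batches, and let $\nu_S$ be its law on batches resampled from $S$. Writing $\psi_t$ for the function $\psi$ of the mechanism $M_t$,
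$$\Psi(\omega):=\mathbb E_S\log\frac{d\mu}{d\nu_S}(\omega)=\sum_{t=1}^T\psi_t(y_t).$$
Adaptivity causes no difficulty here, because $\omega$ is fixed when we average over $S$.

Let $\kappa=C_1\rho B/k$. By Lemma 1, under $\mu$ each summand has conditional mean at most $\kappa$ and conditional variance at most $\kappa^2$, given the past. Chebyshev's inequality for martingales and $T\ge1/\varepsilon$ give
$$\mu(\Psi>4T\kappa)\le\frac{T\kappa^2}{(3T\kappa)^2}\le\frac\varepsilon6.$$

Call a transcript *good* if its output has loss at most $L_{\mathcal D}(A)+\varepsilon/2$. By Markov's inequality, good transcripts have $\mu$-probability at least $\varepsilon/3$. So the set $G$ of good transcripts with $\Psi\le4T\kappa$ has $\mu(G)\ge\varepsilon/6$. By Jensen's inequality,
$$\mathbb E_S\log\frac1{\nu_S(G)}\le\log\frac1{\mu(G)}+\mathbb E_\mu[\Psi\mid G]\le K.$$
The variable on the left is nonnegative. Hence $\nu_S(G)\ge e^{-2K}$ with probability at least $1/2$ over $S$.

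Some array has this property, except with probability $\delta/4$. One of its $N$ runs is then good, except with probability $\delta/4$. By Hoeffding's inequality, Step 3 estimates all the losses within $\varepsilon/4$, except with probability $\delta/2$. Outside these events the output satisfies (1). The number of samples is
$$qkB+O\big((K+\log(1/\delta))/\varepsilon^2\big),$$
which is the stated bound. ∎

**Remark.** Compression can replace privacy. Suppose that each step reveals only the value of an adaptively chosen function $\Omega\to\{0,1\}^b$ on one fresh sample. Given $k$ stored samples, of which $N_y$ have value $y$, answer $y$ with probability $(N_y+1)/(k+2^b)$. If $y$ has true probability $p_y$, then $\mathbb E[1/(N_y+1)]\le1/((k+1)p_y)$, and so $\psi(y)\le2^b/k$. The proof above then gives
$$m_V=O\big(\sqrt{2^bT}/\varepsilon+\varepsilon^{-2}\log(1/\varepsilon)\big)$$
for constant $\delta$. The case $b=1$ covers SQ algorithms whose queries are answered by averaging over fresh samples, with $T$ the total number of samples.

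## 4 Lower Bounds

### 4.1 A Hidden Trail

Fix an integer $m\ge1$ and $\varepsilon\le1/8$. Choose integers $10\le k_1\le\dots\le k_R\le10m$, and set
$$k_0=1,\qquad K_\ell=\sum_{i=1}^\ell k_i,\qquad\tau_\ell^2=\frac{\sqrt{k_\ell k_{\ell-1}}}{10m}\le1.$$
A *key* is a sequence $s=(s_1,\dots,s_R)$ with $s_\ell\in\{\pm1\}^{k_\ell}$. The hypotheses are the keys. A point $z\in\Omega$ has two kinds of coordinates:

- for each $\ell\le R$ and each prefix $v$ of $\ell-1$ blocks, a signed basis vector $z_v\in\{\pm e_1,\dots,\pm e_{k_\ell}\}$;
- for each key $h$, a sign $z_h\in\{\pm1\}$.

The loss is $L(z,h)=(1-z_h)/2$. Let $\mathcal U$ be uniform on $\Omega$, and let $\mathcal D_s$ have density
$$f_s(z)=(1+4\varepsilon z_s)\prod_{\ell=1}^R\big(1+\tau_\ell\langle s_\ell,z_{s_{<\ell}}\rangle\big)$$
with respect to $\mathcal U$. Under $\mathcal D_s$, the key $s$ has loss $1/2-2\varepsilon$ and every other key has loss $1/2$. The vector $z_{s_{<\ell}}$ has mean $\tau_\ell s_\ell/k_\ell$.

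**Lemma 2.** *Suppose $K_R\ge160\varepsilon^2m$. If $A$ outputs $s$ with probability at least $2/3$ under every $\mathcal D_s$, then $A$ cannot be PAC verified with parameters $(\varepsilon,1/3)$ and $m_V\le m$.*

*Proof.* If $s$ and $s'$ first differ in block $\ell$, then
$$\mathcal U(f_sf_{s'})=\Big(1+\tau_\ell^2\frac{\langle s_\ell,s'_\ell\rangle}{k_\ell}\Big)\prod_{i<\ell}(1+\tau_i^2).$$
We have $m\tau_i^2\le k_i/10$. For independent uniform blocks,
$$\mathbb E\Big(1+\tau_\ell^2\frac{\langle s_\ell,s'_\ell\rangle}{k_\ell}\Big)^m\le\exp\Big(\frac{m^2\tau_\ell^4}{2k_\ell}\Big)=e^{k_{\ell-1}/200}.$$
Also $\mathcal U(f_s^2)^m\le e^{16\varepsilon^2m+K_R/10}\le e^{K_R/5}$.

Two uniform keys share their first $\ell$ blocks with probability $2^{-K_\ell}$. Since $e^{1/5}/2<0.62$ and $K_\ell\ge10\ell$,
$$1+\chi^2\big(\mathbb E_s\mathcal D_s^m\,\big\|\,\mathcal U^m\big)=\mathbb E_{s,s'}\,\mathcal U(f_sf_{s'})^m\le e^{1/200}+\sum_{\ell=1}^R0.62^{K_\ell}<1.02.$$
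So the total variation distance between $\mathbb E_s\mathcal D_s^m$ and $\mathcal U^m$ is below $0.1$.

Suppose a protocol exists, and let $P'$ be its honest prover run on samples from $\mathcal U$. If the verifier also samples from $\mathcal U$, it accepts with probability at least $2/3$. If it samples from $\mathcal D_s$ for a uniform $s$, it therefore accepts with probability at least $2/3-0.1$.

Under $\mathcal U$ the verifier's output is independent of $s$. By Cauchy–Schwarz, under $\mathcal D_s$ the output equals $s$ with probability at most $(e^{K_R/5}2^{-K_R})^{1/2}<0.1$, on average over $s$. So for some $s$, the verifier accepts a key other than $s$ with probability greater than $1/3$. That key has loss $1/2$, while $L_{\mathcal D_s}(A)\le1/2-4\varepsilon/3$. This contradicts soundness. ∎

### 4.2 Noisy Gradient Methods

*Proof of Theorem 2.* Put $\Lambda=\log2n$ and $m=\lfloor cB\sqrt{T/\Lambda}/(\sigma\varepsilon)\rfloor$. We take $c$ small and then $C$ large, so that $B/\varepsilon^2\le m\le n$. Let
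$$k_\ell=10\min\{2^{\ell-1},\lceil B/\sigma^2\rceil\},$$
and let $R$ be the first index with $K_R\ge160\varepsilon^2m$. Then $k_R\le2K_{R-1}\le5m$, and
$$K_R=O(\varepsilon^2m),\qquad R=O(\Lambda+\sigma^2K_R/B),\qquad\tau_\ell^2\ge\frac{k_\ell}{32m}.$$

The algorithm has layers $w_\ell\in\mathbb R^{k_\ell}$, initially zero. In phase $\ell$ it sets $v=(\operatorname{sign}w_1,\dots,\operatorname{sign}w_{\ell-1})$. It then trains $w_\ell$ alone, by $T_\ell$ unit steps of noisy SGD on the objective $-\langle w_\ell,z_v\rangle$. The gradients have norm one. The output is $\operatorname{sign}w$.

Suppose the earlier phases recovered $s_{<\ell}$. Each coordinate of $w_\ell$, multiplied by the corresponding sign in $s_\ell$, is then a sum of two parts. The first is a sum of $BT_\ell$ independent variables in $[-1,1]$, each with mean $\tau_\ell/k_\ell$ and variance at most $1/k_\ell$. The second is distributed as $N(0,\sigma^2T_\ell)$. By Bernstein's inequality and the Gaussian tail bound, the coordinate has the wrong sign with probability at most
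$$\exp\Big(-\Omega\Big(\frac{BT_\ell\tau_\ell^2}{k_\ell}\Big)\Big)+\exp\Big(-\Omega\Big(\frac{B^2T_\ell\tau_\ell^2}{\sigma^2k_\ell^2}\Big)\Big).$$
This is at most $1/(3K_R)$ for some
$$T_\ell=O\Big(\Lambda m\Big(\frac1B+\frac{\sigma^2k_\ell}{B^2}\Big)\Big).$$
The algorithm then finds $s$ with probability at least $2/3$. Its total number of steps is
$$O\Big(\frac{\Lambda^2m}{B}+\frac{\Lambda\sigma^2\varepsilon^2m^2}{B^2}\Big)=O(cT),$$
where we used $T\ge\Lambda^3/\varepsilon^2$. For small $c$ this is at most $T$, and we pad with idle steps. Lemma 2 gives $m_V>m$. ∎

### 4.3 Local Algorithms

We use the following *decoder*. Suppose $z\in\{\pm e_1,\dots,\pm e_k\}$ has mean $\tau s/k$ for some $s\in\{\pm1\}^k$. For each sample, choose a uniform $r\in\{\pm1\}^k$, and request the sign $\langle r,z\rangle$ flipped with probability $1/3$. This is a randomizer, and its output $y$ satisfies $\mathbb E[r_jy]=\tau s_j/(3k)$. By Hoeffding's inequality, one round with $O(k^2\tau^{-2}\log(k/\gamma))$ samples recovers $s$ with probability $1-\gamma$.

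*Proof of Theorem 3, parts 2 and 3.* Given $m$, define $x$ by $x^{1-3^{-R}}=m$, and let $k_\ell=10\lceil x^{1-3^{-\ell}}\rceil$ for $1\le\ell\le R$. Then $k_R=10m$, so Lemma 2 applies. The algorithm decodes one block in each round. Since
$$k_\ell^2\tau_\ell^{-2}=O\big(m\,k_\ell^{3/2}k_{\ell-1}^{-1/2}\big)=O(mx)=O(m^{1/\beta_R}),$$
it finds $s$ with probability $2/3$ from $O(m^{1/\beta_R}\log m)$ samples. Taking the largest $m$ for which this is at most $n$ proves part 2.

For part 3, let $\Omega=\{\pm e_1,\dots,\pm e_k\}$, $\mathcal H=\{\pm1\}^k$ and $L(z,h)=(1-\langle h,z\rangle)/2$. Let the distribution be uniform on $\{s_je_j:j\le k\}$ for a uniform $s$. The decoder with $\tau=1$ has expected loss at most $0.01$ using $O(k^2\log k)$ samples. A verifier with $k/4$ samples and no prover must guess at least $3k/4$ independent signs. Its loss exceeds $1/4$ with probability $1-o(1)$. ∎

*Proof of Theorem 4.* The assumption yields pseudorandom functions $F_s:\{0,1\}^k\to\{0,1\}$ with keys $s\in\{\pm1\}^k$ (Goldreich et al., 1986; Håstad et al., 1999). Let $k=\lceil n^{\eta/3}\rceil$ and $\tau^2=Ck^2\log n/n$, for a large constant $C$.

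A sample from $\mathcal D_s$ is a triple $(z,r,F_s(r))$. Here $r$ is uniform, and independently $z$ is a signed basis vector with density $1+\tau\langle s,z\rangle$ relative to the uniform distribution. The loss of a key $h$ on $(z,r,b)$ is $\mathbf 1[F_h(r)\ne b]$. The decoder finds $s$ with probability $0.99$, so its expected loss is at most $0.01$.

Suppose $m_V<n^{1-\eta}$, and consider $m'=m_V+O(1)$ samples from $\mathcal D_s$. Since $m'\tau^2=o(1)$, for every $s$ their first coordinates are within total variation distance $o(1)$ of uniform. By pseudorandomness, for a uniform $s$ no polynomial-size circuit distinguishes these samples from uniform triples with constant advantage.

Now run the protocol on the first $m_V$ samples, giving the honest prover its own uniform triples. Output $1$ if the verifier accepts a key whose empirical loss on the remaining samples is at least $1/4$. On uniform triples every key has loss $1/2$, so by completeness we output $1$ with probability at least $0.65$. On $\mathcal D_s$, soundness bounds this probability by $0.35$. This is a contradiction for large $n$. ∎

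## 5 Verification of Algorithms with Few Rounds

In this section, implied constants may depend on $R$, on $\varepsilon$, and on a small constant failure probability $\gamma$. The first lemma is of a type familiar from Nyström approximation (see Rudi et al., 2015). We include a proof.

**Lemma 3.** *Let $g$ map $\Omega$ into a Euclidean unit ball, and let $\Sigma=\mathcal D(gg^\top)$. Let $\Pi_k$ be the projection orthogonal to the images of $k$ i.i.d. samples. Then $\mathbb E\|\Pi_k\Sigma\Pi_k\|=O(\log(2k)/k)$.*

*Proof.* Let $\Sigma_j=\Pi_j\Sigma\Pi_j$ and $u=\Pi_jg(z_{j+1})$. Let $\hat u=u/\|u\|$, with $\hat u=0$ if $u=0$. The matrix $\Sigma_{j+1}$ has the same spectrum as
$$H=\Sigma_j^{1/2}(\mathrm{Id}-\hat u\hat u^\top)\Sigma_j^{1/2}\preceq\Sigma_j.$$
For an integer $p\ge1$, Jensen's inequality in an eigenbasis of $H$ gives
$$\operatorname{tr}H^p\le\operatorname{tr}(H\Sigma_j^{p-1})\le\operatorname{tr}\Sigma_j^p-u^\top\Sigma_j^pu.$$
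Given the first $j$ samples, $\mathbb Euu^\top=\Sigma_j$. So $a_p(j)=\mathbb E\operatorname{tr}\Sigma_j^p$ satisfies $a_p(j+1)\le a_p(j)-a_{p+1}(j)$. In particular, each $a_p$ is nonincreasing, and $a_{p+1}(j+t)\le a_p(j)/t$.

As $a_1(0)\le1$, we get $\mathbb E\|\Sigma_{pt}\|^{p+1}\le t^{-p}$. Take $p=\lceil\log2k\rceil$ and $t=\lfloor k/p\rfloor\ge1$. Then $\mathbb E\|\Sigma_k\|\le t^{-p/(p+1)}\le e/t$. ∎

**Lemma 4.** *Let $1\le I\le k\le m$, and let $\mathcal G$ be a family of at most $e^I$ maps from $\Omega$ into Euclidean unit balls. There is a protocol with $m_V=O(m)$ and $m_P=O(m^3)$ in which the verifier either rejects or outputs an affine subspace $F_g$ for each $g\in\mathcal G$. Each $F_g$ meets the unit ball and has dimension at most $2k$. Moreover:*

- *With the honest prover, the verifier rejects with probability at most $\gamma$.*
- *For every prover and each fixed $g\in\mathcal G$, with probability at least $1-\gamma$ the verifier rejects or*
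$$\operatorname{dist}(\mathcal D(g),F_g)^2=O\Big(\frac{\log2m}{m}\sqrt{\frac Ik}\Big).$$

*Proof.* For each $g$, the prover sends a point $a$ in the unit ball and a subspace $V'$ of dimension at most $k$. The verifier rejects a message of any other form. It then draws three independent sets of samples, shared by all $g$, and does the following for each $g$.

1. Let $V''$ be the span of the images of $k$ samples. Put $F_g=a+V'+V''$, and let $\Pi$ be the projection onto $(V'+V'')^\perp$.
2. Let $\bar g$ be the mean of $g$ on $m$ samples. Put $b=\Pi(\bar g-a)$ and $v=b/\|b\|$, with $v=0$ if $b=0$.
3. Estimate $\langle v,\mathcal D(g)-a\rangle$ by the median of $O(I)$ means, each of $\lceil m/I\rceil$ samples. Reject if the estimate exceeds $4\sqrt{I/(km)}$.

By Fact A.2, except with probability $\gamma/4$, every estimate has error at most $2\sqrt{\operatorname{Var}\langle v,g\rangle\cdot I/m}$.

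*Completeness.* The honest prover sends its empirical mean of $g$, and the top $k$ eigenspace of its empirical mean of $gg^\top$. By Fact A.3, $O(m^3)$ samples make all these empirical means accurate to $1/m$, except with probability $\gamma/2$. The matrices have trace at most one, so every unit vector $v\perp V'$ has $\mathcal D(\langle v,g\rangle^2)\le2/k$. Every estimate is then at most
$$1/m+2\sqrt{2I/(km)}\le4\sqrt{I/(km)}.$$

*Soundness.* Fix $g$ and the prover's message. Let $\Delta=\Pi(\mathcal D(g)-a)$, so that $\|\Delta\|=\operatorname{dist}(\mathcal D(g),F_g)$. By Lemma 3, except with probability $\gamma/4$, the second moment of $g$ in every unit direction orthogonal to $V''$ is at most some $\zeta=\Theta(\log(2m)/k)$. By Chebyshev's inequality, except with further probability $\gamma/2$,
$$\|b-\Delta\|=O(m^{-1/2}),\qquad|\langle b-\Delta,\Delta\rangle|=O\big(\|\Delta\|\sqrt{\zeta/m}\big).$$
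Put $t=\sqrt{\zeta I/m}$. If the verifier accepts, then $\langle v,\Delta\rangle\le O(t)$, and so $\langle b,\Delta\rangle\le O(t\|b\|)$. Combining these bounds,
$$\|\Delta\|^2=O\big(t\|\Delta\|+t/\sqrt m\big).$$
Hence $\|\Delta\|^2=O(t^2+t/\sqrt m)$. Since $I\le k$, this is the claimed bound. ∎

*Proof of Theorem 3, part 1.* We may assume that $n$ is large. By adding constant randomizers, we may also assume that each round uses exactly $n$ of them.

A *node of depth $\ell$* consists of all the coins of $A$ and the answers in the first $\ell$ rounds. Its *value* is the expected final loss when $A$ continues from it on samples from $\mathcal D$. Call the node *good* if its value is at most
$$L_{\mathcal D}(A)+\frac{(\ell+1)\varepsilon}{2R+2}.$$
By Markov's inequality, a random node of depth zero is good with probability at least $p_0=\varepsilon/(4R+4)$. The same holds for a random child of a good node, when the round is run on samples from $\mathcal D$.

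Consider a node whose next randomizers are $Q_1,\dots,Q_n$. Fix $z_0\in\Omega$, discard outputs of probability zero, and define
$$g(z)=\frac1{e\sqrt n}\Big(\frac{Q_i(y\mid z)}{\sqrt{Q_i(y\mid z_0)}}\Big)_{i,y}.$$
Definition 4 gives $\|g(z)\|\le1$. It also gives, for every distribution $\mathcal D'$,
$$\sum_i\chi^2(Q_i\mathcal D\,\|\,Q_i\mathcal D')\le e^3n\|\mathcal D(g)-\mathcal D'(g)\|^2.$$
The quantity $1+\chi^2$ is multiplicative over products. By Cauchy–Schwarz, running this round from a good node on samples from $\mathcal D'$ therefore yields a good child with probability at least
$$p_0^2\exp\big(-e^3n\|\mathcal D(g)-\mathcal D'(g)\|^2\big). \tag{4}$$

Let $m=\lceil n^{\beta_R}\rceil$, $x=n/m$ and $k_\ell=\lceil x^{1-3^{-\ell}}\rceil$. Then $k_0=1$, $k_R\le m$, and
$$x\sqrt{k_{\ell-1}/k_\ell}=O(k_\ell). \tag{5}$$

> **Protocol 2.** Start with a list of $O(1)$ independent nodes of depth zero. For $\ell=1,\dots,R$:
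>
> 1. Send the list to the prover. Using fresh samples, apply Lemma 4 with $k=k_\ell$ to the maps $g$ of its nodes. Reject if that protocol rejects.
> 2. For each node, take an $n^{-1/2}$-net of $\{c\in F_g:\|c\|\le3\}$, of size $n^{O(k_\ell)}$. For each net point $c$, choose a distribution $\mathcal D_c$ that minimizes $\|\mathcal D_c(g)-c\|$ up to an additive $n^{-1/2}$.
> 3. For each node and each $c$, simulate the next round $\exp(\tilde O(k_\ell))$ times on $\mathcal D_c$. The resulting children form the new list.
>
> Finally, output the hypothesis of a listed node that has the least empirical loss on $\tilde O(m)$ fresh samples.

Steps 2 and 3 use no samples from $\mathcal D$. By induction, the list after round $\ell$ has size $\exp(\tilde O(k_\ell))$. Lemma 4 is therefore applied with $I=\tilde O(k_{\ell-1})$, which is at most $k_\ell$ for large $n$.

The initial list contains a good node with probability at least $1-\gamma$. Suppose the list before round $\ell$ contains one, and fix it before the samples of that round are drawn. By Lemma 4 and (5), except with probability $\gamma$, the verifier rejects or
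$$n\operatorname{dist}(\mathcal D(g),F_g)^2=\tilde O(k_\ell).$$
In the latter case, let $c$ be the net point nearest to the projection of $\mathcal D(g)$ on $F_g$. That projection has norm at most $3$. Since $\mathcal D$ is itself a candidate for $\mathcal D_c$,
$$\|\mathcal D_c(g)-\mathcal D(g)\|\le2\operatorname{dist}(\mathcal D(g),F_g)+3n^{-1/2}.$$
By (4), Step 3 produces a good child, except with probability $\gamma$.

A good node of depth $R$ has loss at most $L_{\mathcal D}(A)+\varepsilon/2$. The final list has size $\exp(\tilde O(m))$, so the last step loses at most another $\varepsilon/2$, except with probability $\gamma$. Soundness thus fails with probability at most $(2R+2)\gamma$. The honest prover is rejected with probability at most $R\gamma$. Taking $\gamma=1/(9R+6)$ gives both conditions of Definition 1. The verifier uses $\tilde O(m)$ samples, and the prover uses $O(m^3)=O(n^{3/2})$. ∎

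## 6 Discussion and Future Work

For noisy gradient methods, the quadratic saving in verification comes from reusing data. In the worst case an untrusted prover adds almost nothing to it. For local algorithms the prover gives a further polynomial saving at every fixed number of rounds, and the exponent of that saving decays geometrically with the number of rounds.

Some gaps remain. The upper and lower bounds differ by a factor of $\sqrt{\log n}$, and we do not know whether the factor $B^{o(1)}$ in Theorem 1 is needed. The hard algorithm in Theorem 2 trains its layers in sequence. It would be good to have the same bound for noisy SGD on a single smooth objective.

The main limitation is running time. Theorem 4 rules out a general efficient protocol, but its loss function is cryptographic. A natural next question is which conditions on a training landscape allow polynomially many resampled runs to suffice.

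## References

M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS, 2016.

E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 2008.

R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of private learners. ITCS, 2013.

G. Blanc. Subsampling suffices for adaptive data analysis. STOC, 2023.

M. Bun, R. Desai, R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.

M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. *SIAM J. Comput.*, 1999.

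J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.

O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *J. ACM*, 1986.

S. Goldwasser, G. Rothblum, J. Shafer, A. Yehudayoff. Interactive proofs for verifying machine learning. ITCS, 2021.

T. Gur, M. M. Jahanara, M. M. Khodabandeh, N. Rajgopal, B. Salamatian, I. Shinkar. On the power of interactive proofs for learning. STOC, 2024.

J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

S. Mutreja, J. Shafer. PAC verification of statistical algorithms. COLT, 2023.

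P. Nakkiran, B. Neyshabur, H. Sedghi. The deep bootstrap framework: good online learners are good offline generalizers. ICLR, 2021.

M. Ngo, M. P. Kim. Publicly-verifiable certificates for statistical algorithms. arXiv:2607.15528, 2026.

D. Palomar, S. Verdú. Lautum information. *IEEE Trans. Inf. Theory*, 2008.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.

D. Rubin. Using the SIR algorithm to simulate posterior distributions. *Bayesian Statistics 3*, 1988.

A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. NeurIPS, 2015.

## Appendix A: Concentration of Measure

**Fact A.1** (Marcinkiewicz–Zygmund). If $X_1,\dots,X_k$ are i.i.d. with mean zero and $p\ge2$, then $\|\sum_iX_i\|_p\le2\sqrt{pk}\,\|X_1\|_p$.

**Fact A.2** (Median of means). Take $N$ independent means, each of $s$ i.i.d. copies of $X$. Their median is within $2\sqrt{\operatorname{Var}(X)/s}$ of $\mathbb EX$, except with probability $e^{-N/8}$.

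**Fact A.3** (A consequence of McDiarmid's inequality). The mean of $N$ i.i.d. vectors in a Euclidean unit ball is within $(1+\sqrt{2t})/\sqrt N$ of its expectation, except with probability $e^{-t}$. This applies to the matrices $gg^\top$ under the Frobenius norm.
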